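# Coset Noisy Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an achievable rate region for multiple source multicast over discrete memoryless networks. Every node, including a source, may decode its own choice of codewords or linear combinations of codewords, use them for coherent transmission, and compress its observation. The region contains those of superposition noisy network coding and of noisy network coding with partial decode-forward. For networks without interference and with independent link noises, it is within $\sum_e\delta(P_e)$ bits of the cut-set bound, where $\delta(P_e)$ is a single-letter constant of the channel on link $e$. In the worst case over topologies this gap is optimal within a factor of two: any list of channels can be completed by noiseless links to a network in which every code loses essentially half of it or more. On a family of seven-node networks the scheme is within 6 bits of capacity, while the two earlier single-letter bounds fall short by an unbounded amount.

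## I. Introduction

A discrete memoryless network (DMN) $p(y^N|x^N)$ has $N$ nodes, any of which may originate a message, relay, or do both. Relay channels, two-way relay channels, and deterministic and erasure networks all have this form. We consider multicast, in which every destination wants all the messages.

Cover and El Gamal [2] combined partial decoding with compression for one relay. Noisy network coding (NNC) [3] extends compression to every DMN, and distributed decode-forward [6] extends partial decoding to single source networks. Ramalingam and Wang [1] superimposed NNC on a message layer that all relays decode. Their scheme uses independent inputs, and its sources do not relay. In [4], [5], each relay chooses between full decoding and compression. The closest work to ours is the NNC with partial decode-forward (NNC-PDF) of Lee and Chung [7], which unifies [2], [3] and [6] for a single source.

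Several of these schemes are within a constant of the cut-set bound on Gaussian networks [3], [6]. For general channels, gap bounds follow from replacing each channel by bit pipes [8], but this can be very lossy. Kang and Ulukus [9] found the capacity of a diamond network with one noisy relay, and [10] extends their result to a class of trees.

In this paper we prove three things.

1. There is a single-letter region for every multiple source multicast DMN that contains those of [1], [3], [6] and [7] (Theorem 2).
2. Without interference and with independent link noises, its gap to the cut-set bound is at most a sum of link constants (Theorem 3). For no choice of link channels can another scheme guarantee less than half of that sum in all such networks (Theorem 4).
3. The single-letter bounds of [1], [3], [6] and [7] have no such guarantee, and the new rate can exceed them by an arbitrary amount (Theorem 5).

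The scheme publishes syndromes of auxiliary sequences in advance, so that relays can recover these sequences. The syndromes then serve as the time-sharing variable of an outer noisy network code. Turning bin indices into shared randomness is an idea from [11]. Common parity checks for decoding sums come from [12], [13], counting error patterns by rank is used in [14], and the sliding window is as in [15].

Section II explains the scheme for one relay, and Section III gives the rate for single source multicast. Section IV proves the general theorem. Section V bounds the gap to the cut-set bound, and Section VI compares the schemes.

All alphabets are finite and logarithms are binary. A *cut* is a set $S$ of nodes containing a source, together with a destination $d\notin S$. We write $T=S^c$, and $R(S)$ for the total rate of the sources in $S$. We use the NNC theorem [3, Theorem 1], in the form of [4, Theorem 1]: a rate tuple is achievable if, for some $p(q)\prod_kp(x_k|q)p(\hat y_k|y_k,x_k,q)$ and every cut,

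$$R(S)<I(X_S;\hat Y_T,Y_d|X_T,Q)-I(Y_S;\hat Y_S|X^N,\hat Y_T,Y_d,Q).\tag{1}$$

## II. Coset Noisy Network Coding for Single Relay Channel

Let nodes 1, 2 and 3 be the source, relay and destination. Fix $p(u,v,x_1)p(x_2|v)p(\hat y_2|u,v,x_2,y_2)$, and put $\pi=I(Y_2;\hat Y_2|U,V,X_1,X_2,Y_3)$. Theorem 1 of [1] takes $(U,X_1)$ independent of $V$ and a test channel that ignores $V$. It achieves $R'+R''$ with

$$\begin{aligned}R'&<\min\{I(U;Y_2|X_2),\ I(U,V;Y_3)\},\\ R''&<\min\{I(X_1;\hat Y_2,Y_3|X_2,U),\ I(X_1,X_2;Y_3|U,V)-\pi\}.\end{aligned}$$

In our scheme the source holds sequences $(\mathbf u_t,\mathbf v_t,\mathbf x_{1t})$ for each block $t$. A syndrome of the pair $(\mathbf u_t,\mathbf v_{t+1})$ is known to all nodes.

| Block | $t$ | $t+1$ |
|---|---|---|
| Source sends | $\mathbf x_{1t}$ | $\mathbf x_{1,t+1}$ |
| Relay input is superimposed on | $\mathbf v_t$ | $\mathbf v_{t+1}$ |
| Relay recovers | $\mathbf u_t,\mathbf v_{t+1}$ | $\mathbf u_{t+1},\mathbf v_{t+2}$ |
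| Relay passes to the outer code | $\mathbf u_t,\mathbf v_t,\hat{\mathbf y}_{2t}$ | $\mathbf u_{t+1},\mathbf v_{t+1},\hat{\mathbf y}_{2,t+1}$ |

The case $N=3$ of Theorem 1 below gives

$$R<\min\left\{\begin{array}{l}I(U;Y_2|V,X_2)+I(X_1;\hat Y_2,Y_3|U,V,X_2),\\ I(U;Y_2|V,X_2)+I(X_1,X_2;Y_3|U,V)-\pi,\\ I(U,V;Y_3)+I(X_1,X_2;Y_3|U,V)-\pi\end{array}\right\}.$$

For the distributions allowed in [1], each line exceeds $R'+R''$. This three-node rate is known [2], [7]. The strict gains proved below concern larger networks.

## III. Coset Noisy Network Coding for Multicast Networks

Let node 1 be the only source. Fix

$$p(x_1,u_2^N,v_2^N)\prod_{k=2}^Np(x_k|v_k)\,p(\hat y_k|u_k,v_k,x_k,y_k).$$

Put $\hat Y_1=\emptyset$, $Z_1=(X_1,U_2^N,V_2^N)$, $W_k=(U_k,V_k)$ and

$$\rho_k=H(U_k|V_k,X_k,Y_k)+H(V_k).$$

**Theorem 1.** *The rate $R$ is achievable if, for every cut and every $B$ with $T\subseteq B\subseteq[2:N]$,*

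$$R<H(W_B)-\sum_{k\in B}\rho_k+I(Z_1,X_S;\hat Y_T,Y_d|W_B,X_T)-I(Y_S;\hat Y_S|Z_1,X^N,\hat Y_T,Y_d).\tag{2}$$

The proof is in Section IV-A. For comparison, let $\bar B=[2:N]\setminus B$ and $B[k]=\{j\in B:j<k\}$. The NNC-PDF bound [7, Theorem 1] is (2) with its first three terms replaced by

$$\begin{aligned}&I(X_1,V_{\bar B};U_B,X_T,\hat Y_T,Y_d|V_B)+I(X_S,U_{\bar B};\hat Y_T,Y_d|X_1,X_T,V_2^N,U_B)\\&\quad-\sum_{k\in B}\big[I(U_k;X^N,V_2^N,U_{B[k]}|V_k,X_k,Y_k)+I(V_k;V_{B[k]})\big],\end{aligned}$$

and with additional constraints on the distribution.

The sum in the second line equals $\sum_{k\in B}\rho_k-H(U_B|X_1,V_2^N)-H(V_B)$. The first line equals $I(X_1,V_{\bar B};U_B|V_B)$ plus the third term of (2). The two expressions therefore agree, so Theorem 1 is NNC-PDF without the additional constraints.

## IV. Coset Noisy Network Coding for Multiple Source Multicast Networks

Any set of nodes may now be sources. Fix a finite field $\mathbb F$ and an integer $D\ge0$. The scheme has the following parameters.

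*Local variables.* Node $k$ has a variable $Z_k$. Each $Z_k$ contains a common time-sharing variable $Q$, and $Z_1,\dots,Z_N$ are independent given $Q$.

*Words and layers.* There are finitely many words $C_i=(C_i^0,\dots,C_i^D)$, whose components are vectors of a fixed length over $\mathbb F$. Each word has an owner $k$ and is a function of $Z_k$. The words are partitioned into layers, and layer $\ell$ has a redundancy $\rho_\ell\ge0$.

*Selections.* A selection $B$ specifies, for each layer $\ell$, a subspace $B_\ell$ of the formal linear combinations of the words of that layer. We write $C_B=(C_B^0,\dots,C_B^D)$ for the values of all these combinations, and put $\rho(B)=\sum_\ell\rho_\ell\dim B_\ell$. The selection spanned by the words owned in $S$ is $A(S)$. When every layer has one word, a selection is simply a set of words.

*Node operations.* Node $k$ has a selection $A_k$ and a delay $\tau_k\in[1:D+1]$. It decodes $W_k=C_{A_k}$. Its input $X_k$ is a function of $Z_k$ and of the components $W_k^\tau$ with $\tau\ge\tau_k$. It compresses with a test channel $p(\hat y_k|y_k,z_k,w_k)$.

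Put $Y_k^{[\tau]}=Y_k$ for $\tau<\tau_k$, and $Y_k^{[\tau]}=\emptyset$ otherwise.

**Theorem 2.** *Suppose that, for every node $k$ and every selection $B\subsetneq A_k$,*

$$\sum_{\tau=0}^DH\big(W_k^\tau\,\big|\,C_B^\tau,W_k^{>\tau},Z_k,Y_k^{[\tau]}\big)<\rho(A_k)-\rho(B).\tag{3}$$

*Then a rate tuple is achievable if, for every cut and every selection $B\subseteq A(S)$,*

$$R(S)<I(Z_S;C_B,W_T,\hat Y_T,Y_d|Z_T)-\rho(B)-I(Y_S;\hat Y_S|Z^N,\hat Y_T,Y_d).\tag{4}$$

We need two lemmas. For the first, let $C$ be a layered family of words, $A$ the selection of all their combinations, and $O$ any side information. Take $n$ independent copies of $(C,O)$. For each layer, draw an independent uniform matrix over $\mathbb F$ with $\lceil n\rho_\ell/\log|\mathbb F|\rceil$ rows. Apply it to each word of that layer, with the $n$ copies stacked into one vector. Let $G$ denote the matrices and $\Sigma$ the resulting syndromes.

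**Lemma 1.** *Let $g(B)=H(C_B|O)-\rho(B)$.*

*(a) If $g(B)>g(A)$ for all $B\ne A$, then $C^n$ can be recovered from $(\Sigma,O^n,G)$ with error probability tending to zero.*

*(b) In all cases, $H(\Sigma|O^n,G)\ge n[\rho(A)+\min_Bg(B)]-o(n)$.*

*Proof.* Fix $\eta>0$ and a sufficiently small typicality parameter. Let $\Lambda$ count the sequences other than $C^n$ that are jointly typical with $O^n$ and have syndromes $\Sigma$.

Classify a candidate by the selection $B\ne A$ of all combinations on which it agrees with $C^n$. At most $2^{n(H(C|C_B,O)+\eta)}$ typical candidates have a given $B$. In layer $\ell$, the differences between the candidate words and the true words span a space of dimension $\dim A_\ell-\dim B_\ell$. The syndromes therefore coincide with probability at most $2^{-n(\rho(A)-\rho(B))}$. Hence

$$\mathsf E\Lambda\le\sum_{B\ne A}2^{n(g(A)-g(B)+\eta)}.$$

The true sequence is typical with probability tending to one, so (a) follows. Also,

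$$H(C^n|\Sigma,O^n,G)\le\log(1+\mathsf E\Lambda)+o(n)\le n\big[g(A)-\min_Bg(B)+\eta\big]+o(n).$$

Subtracting this from $H(C^n|O^n,G)=n[g(A)+\rho(A)]$ and letting $\eta\to0$ gives (b). ∎

**Lemma 2.** *If $(F,O)=(F',O')$ with probability at least $1-\epsilon\ge1/2$, and $F,F'$ take values in $\mathcal F$, then*

$$|H(F|O)-H(F'|O')|\le h(\epsilon)+\epsilon\log|\mathcal F|,$$

*where $h$ is the binary entropy function.*

*Proof.* Conditioning on the indicator of agreement lowers each entropy by an amount in $[0,h(\epsilon)]$. The conditioned entropies differ only through the event of disagreement. ∎

*Proof of Theorem 2.* We describe an inner protocol on $b>2D$ blocks of $n$ channel uses, and then apply (1) to repeated runs of it. Bold letters denote sequences over one run.

*Codebook generation:* Draw $\mathbf Z^N$ i.i.d. over the $nb$ positions. *Frame* $t\in[1:b]$ of a word consists of its component $\tau$ in block $t+\tau$, for $\tau=0,\dots,D$. Block and frame indices are taken modulo $b$. For each layer and frame, draw a matrix and form syndromes as in Lemma 1.

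Let $Q^*$ consist of $\mathbf Q$, the matrices $G$, all the syndromes, and the restriction $\Pi$ of $\mathbf Z^N$ to the first $D$ and last $D$ blocks. Given $(\mathbf Q,G)$, the $\mathbf Z_k$ are independent, and each remaining entry of $Q^*$ is a function of a single $\mathbf Z_k$. The $\mathbf Z_k$ are therefore independent given $Q^*$.

*Encoding:* Node $k$ starts a run with $(\mathbf Z_k,Q^*)$. It knows frames $1-D,\dots,0$ from $\Pi$. For $t=1,\dots,b-D$, it estimates frame $t$ of $W_k$ at the end of block $t+\tau_k-1$.

The node computes its input symbol by symbol from $\mathbf Z_k$ and these estimates. In block $s$ it needs only frames $s-\tau$ with $\tau\ge\tau_k$, and these are available by the end of block $s-1$.

*Decoding:* By linearity, node $k$ knows the syndromes of a basis of $A_k$. To estimate frame $t$, it uses $(W_k^{>\tau},Z_k,Y_k^{[\tau]})$ from block $t+\tau$, for each $\tau$. The components $W_k^{>\tau}$ in that block belong to earlier frames, so they have already been estimated. The node applies the decoder of Lemma 1(a).

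After the run, it forms $\hat Y_k^*$. This consists of its estimate of $\mathbf W_k$ and of $\hat{\mathbf Y}_k$, generated symbol by symbol from the test channel.

One run is a single use of a new finite DMN, with inputs $(\mathbf Z_k,Q^*)$ and outputs $\mathbf Y_k$. Apply (1) to this DMN with time-sharing variable $Q^*$. The rates are achievable if, for every cut,

$$nbR(S)<I(\mathbf Z_S;\hat Y_T^*,\mathbf Y_d|\mathbf Z_T,Q^*)-I(\mathbf Y_S;\hat Y_S^*|\mathbf Z^N,\hat Y_T^*,\mathbf Y_d,Q^*).\tag{5}$$

*Analysis of the probability of error:* It remains to verify (5). Define the *ideal run* by replacing every estimate with its true value. The symbols of the ideal run are i.i.d. with the law in the theorem, and they are independent of $G$.

The blocks of a frame are distinct, and hence independent in the ideal run. Thus (3) is exactly the hypothesis of Lemma 1(a) for node $k$. Couple the two runs through the same noise. They agree until the first decoding error, so for fixed $b$ they agree with probability tending to one.

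Both terms of (5) are differences of conditional entropies of variables with $2^{O(n)}$ values. By Lemma 2, we may evaluate them in the ideal run at a cost of $o(n)$. The second term becomes $nb\,I(Y_S;\hat Y_S|Z^N,\hat Y_T,Y_d)$.

For the first term, let $O=(Z_T,W_T,\hat Y_T,Y_d)$, and let $\Sigma$ be the syndromes of the words owned in $S$. The other syndromes are functions of $(\mathbf Z_T,G)$. Hence

$$\begin{aligned}I(\mathbf Z_S;\mathbf O|\mathbf Z_T,Q^*)&\ge I(\mathbf Z_S;\mathbf O|\mathbf Z_T,G,\Sigma)-H(\Pi)\\&=nb\,I(Z_S;O|Z_T)+H(\Sigma|\mathbf O,G)-H(\Sigma|\mathbf Z_T,G)-H(\Pi).\end{aligned}\tag{6}$$

Here $H(\Pi)\le2DnH(Z^N)$ and $H(\Sigma)\le nb\rho(A(S))+o(n)$.

Apply Lemma 1(b), taking as one letter the symbols at a given position in all $b$ blocks, and as layers the pairs $(\ell,t)$. The two middle terms of (6) together are at least $n\min g(B_1,\dots,B_b)-o(n)$, where $B_t\subseteq A(S)$ and

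$$g(B_1,\dots,B_b)=H\big((C_{B_t}\text{ in frame }t)_{t=1}^b\,\big|\,O_1,\dots,O_b\big)-\sum_{t=1}^b\rho(B_t).$$

This function is submodular with respect to sum and intersection of subspaces. Indeed, $C_{B+B'}$ is equivalent to $(C_B,C_{B'})$, the variable $C_{B\cap B'}$ is a function of each of these two, and dimension is modular. A sum of minimizers is therefore a minimizer.

The function is also invariant under cyclic shifts of $t$. Summing all shifts of a minimizer gives a minimizer with $B_1=\dots=B_b$. For such a choice, the frames together contain all of $C_B$ in every block. Hence

$$\min g(B_1,\dots,B_b)=b\min_{B\subseteq A(S)}\big[H(C_B|O)-\rho(B)\big].$$

Finally, $I(Z_S;O|Z_T)+H(C_B|O)=I(Z_S;C_B,O|Z_T)$. The right side of (5), divided by $nb$, is thus at least the minimum over $B$ of the right side of (4), less $2DH(Z^N)/b+o(1)$. Taking $b$ large and then $n$ large proves (5). ∎

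### A. Special Cases

In the first three cases below, $Z_k$ includes a private seed with which node $k$ generates $X_k$ from $V_k$. Finite variables are identified with vectors over $\mathbb F$.

*Proof of Theorem 1.* Take $D=1$ and $\tau_k=1$. The source owns the words $(U_k,V_k)$, each in its own layer of redundancy $\rho_k+\eta$. Node $k$ decodes the $k$th word. The left side of (3) is $\rho_k$, so (3) holds.

In (4), adding the words of $T$ to $B$ leaves the mutual information unchanged. Only $B\supseteq T$ therefore matters, and for such $B$, (4) tends to (2) as $\eta\to0$. ∎

We read Theorems 2 and 3 of [1] as their proofs describe them. All relays and destinations decode the first layer, and $R''$ is bounded by (1) with $Q=V^N$.

*Single source superposition NNC.* Use one word $(V_1,\dots,V_N)$, owned by the source, with $\rho=H(V^N)-R'$. Node $k\ge2$ decodes it with $\tau_k=k-1$. Then (3) reads $R'<I(V^{k-1};Y_k|X_k,V_k^N)$, and (4) allows the rate $R'+R''$. The $V_k$ need not be independent.

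*Multiple source superposition NNC.* Take $D=1$ and $\tau_k=1$. Give source $j$ one word, in its own layer, with component 0 equal to $V_j$. Put the $V_k$ of the non-source nodes into component 1 of the first source's word. Let $\rho_j$ be the entropy of word $j$ minus $R_j'$. Every relay and destination decodes all words that it does not own.

Then (3) consists of the multiple access conditions $R'(J)<I(V_J;Y_k|X_k,V_{J^c})$, for nonempty sets $J$ of sources other than $k$. Condition (4) allows $R'(S)+R''(S)$.

*Compute-forward.* Suppose $Y_k$ is a noisy observation of $W_k=\sum_jg_{kj}X_j$ over $\mathbb F$, as in the finite field two-way relay channel. Take $D=0$, no compression, and one layer whose words are independent uniform inputs $X_j$. If $\max_kH(W_k|Y_k)<\rho\le\log|\mathbb F|$, then (3) holds, and (4) is implied by

$$R(S)<(\log|\mathbb F|-\rho)\operatorname{rank}(g_{kj})_{k\in T,\,j\in S}.$$

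## V. Gap to the Cut-Set Bound

A DMN is *without interference* if each $Y_k$ is a list of link outputs $Y_e$, and a link $e$ from $j$ to $k$ produces $Y_e$ from $X_j$ through a channel $P_e$. The link noises are independent. All links leaving $j$ see the same $X_j$, although a link may read only one coordinate of it. The graph is arbitrary and may have cycles.

For a channel $P(y|x)$, an input law $p$ and test channels $p(u|x)p(\hat y|u,y)$, put

$$\lambda_1=I(U;X|Y),\qquad\lambda_2=I(X;Y|U,\hat Y),\qquad\lambda_3=I(Y;\hat Y|X,U).$$

These are the cost of making $U$ decodable, the information lost in compression, and the noise forwarded. Equivalent quantities appear in the capacity formula of [9]. Define

$$\delta(P,p)=\inf_{U,\hat Y}\big[\lambda_1+\max(\lambda_2,\lambda_3)\big],\qquad\delta(P)=\max_p\delta(P,p).$$

Each $\lambda_i$ is a difference of conditional entropies of $X$ or of $Y$. By Lemma 2, $\delta(P,p)$ is continuous in $p$. The choices $(U,\hat Y)=(\emptyset,Y)$ and $(X,\emptyset)$ give

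$$\delta(P,p)\le\min\{H(Y|X),H(X|Y)\}.\tag{7}$$

In particular, $\delta=0$ for a noiseless (deterministic) link.

**Theorem 3.** *In a DMN without interference, let $\Delta=\sum_e\delta(P_e)$. Suppose that, for some $p(x^N)$ and every cut,*

$$R(S)<I(X_S;Y_T|X_T)-\Delta.$$

*Then the rate tuple lies in the region of Theorem 2. Consequently, if $(R_k)$ satisfies the cut-set bound, then $((R_k-\Delta)^+)$ is in the capacity region.*

*Proof.* For any input law, $I(X_S;Y_T|X_T)$ is at most the sum over $j\in S$ of the information between $X_j$ and its link outputs in $T$. Equality holds for independent inputs. We may therefore replace $p(x^N)$ by the product of its marginals.

For each link $e$ leaving $j$, choose test channels within $\eta$ of $\delta(P_e,p_{X_j})$. Generate the $U_e$ independently given $X_j$, and let $Z_j$ consist of $X_j$ and these $U_e$. Take $D=0$, and make each $U_e$ a layer with $\rho_e=H(U_e|Y_e)+\eta$. Each node decodes the words of its incoming links and generates the $\hat Y_e$ separately. Then (3) holds, and

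$$\rho_e-H(U_e|X_j)=\lambda_{1e}+\eta.$$

Fix a cut, and let $\mathcal E$ be the set of links from $S$ to $T$. A selection $B\subseteq A(S)$ is a set of links leaving nodes of $S$. Since $W_T$ contains $U_{\mathcal E}$, only $B\supseteq\mathcal E$ matters. The first two terms of (4) are at least

$$I(X_S;U_{\mathcal E},\hat Y_{\mathcal E})+H(U_B|X_S)-\rho(B)=I(X_S;U_{\mathcal E},\hat Y_{\mathcal E})-\sum_{e\in B}(\lambda_{1e}+\eta).$$

The triples $(U_e,Y_e,\hat Y_e)$ are independent given the inputs. Hence

$$\begin{aligned}I(X_S;U_{\mathcal E},\hat Y_{\mathcal E})&\ge I(X_S;Y_{\mathcal E})-I(X_S;Y_{\mathcal E}|U_{\mathcal E},\hat Y_{\mathcal E})\\&\ge I(X_S;Y_T|X_T)-\sum_{e\in\mathcal E}\lambda_{2e}.\end{aligned}$$

The last mutual information in (4) is the sum of $\lambda_{3e}$ over the links that end in $S$, and none of these is in $\mathcal E$. Each link thus loses at most $\lambda_{1e}+\max(\lambda_{2e},\lambda_{3e})+\eta$. Letting $\eta\to0$ proves the first claim.

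For the second claim, treat the sources with $R_k\le\Delta$ as relays. Every remaining cut contains a source whose rate has been lowered by $\Delta$, and the capacity region is closed. ∎

The next theorem holds for all codes.

**Theorem 4.** *For any channels $P_1,\dots,P_r$ and any $\epsilon>0$, there is a two-hop network without interference, with one source and one destination, that has the following properties. Its links are $P_1,\dots,P_r$, each used once, together with noiseless links. Its cut-set bound exceeds its capacity by at least*

$$\tfrac12\sum_{e=1}^r\delta(P_e)-\epsilon.$$

*Proof.* We place one branch for each channel in parallel between the source and the destination. A branch is the diamond network of [9], with extra relays that force the input law.

*Construction:* Consider one channel $P$, and let $p$ attain $\delta=\delta(P)$. A subscript $p$ means evaluation under this law. The source input to the branch is $(X,K_1,K_2,K_3)$, with $K_i\in[1:L]$. Each relay has a noiseless pipe to the destination.

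| Relay | Observation | Alphabet size of its pipe |
|---|---|---|
| first | $(Y,K_1)$ | $\lceil L\,2^{I_p(X;Y)}\rceil$ |
| second | $(X,K_2)$ | $\lceil L\,2^{H_p(X\mid Y)}\rceil$ |
| one for each $x\in\mathcal X$ | $K_3$ if $X=x$, otherwise a blank | $\lceil L^{p(x)}\rceil$ |

Put $\Gamma=H_p(X)+3\log L$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over codes and block lengths. The pipe capacities sum to $\Gamma+o(1)$.

*Cut-set bound:* Take independent inputs, with $X\sim p$ and all others uniform. Expand the information in the observations of any set of relays by the chain rule, with $X$ first. The first relay accounts for at least $I_p(X;Y)+\log L$, the second for at least $H_p(X|Y)+\log L$, and relay $x$ for at least $p(x)\log L$.

A relay on the source side of the cut contributes at least the same amount through its pipe. The cut-set bound is therefore at least $\sum_e\Gamma_e$.

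*Converse:* Consider a code of length $n$ with message $M$. We may assume that all encoders are deterministic. Let $J$ be everything sent on the pipes of one branch. The branches are independent given $M$, so by Fano's inequality it suffices to show

$$\iota:=\tfrac1nI(M;J)\le\Gamma-\delta/2+o(1).\tag{8}$$

Let $p'$ be the average law of $X_1,\dots,X_n$. The observation of relay $x$ has entropy at most $n(1+p'(x)\log L)$. Its pipe carries at most the smaller of this entropy and its capacity. Therefore

$$\iota\le\Gamma+|\mathcal X|-\log L\sum_x(p(x)-p'(x))^++o(1).$$

This gives (8) unless the total variation distance between $p$ and $p'$ is at most $(|\mathcal X|+\delta)/\log L$. So assume $p'=p+o(1)$.

Let $K=K_1^n$, and let $J_1$ be the sequence sent by the first relay. It is a function of $(K,Y^n)$. Following [9], put $U_i=(K,Y^{i-1},X_{i+1}^n)$. Since the source has no feedback, $U_i-X_i-Y_i$ and $X_i-(U_i,Y_i)-J_1$ are Markov chains.

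Choose $i$ uniformly and set $U=(i,U_i)$, $X=X_i$, $Y=Y_i$ and $\hat Y=J_1$. These are admissible variables for the input law $p'$. Let $\lambda_1,\lambda_2,\lambda_3$ be their three costs.

Telescoping $H(Y^i,X_{i+1}^n|K)$ over $i$ gives

$$H(X^n|K)=H(Y^n|K)+\sum_i\big[H(X_i|U_i)-H(Y_i|U_i)\big]\le n\big[H_{p'}(X)-\lambda_1\big].\tag{9}$$

The chain rule gives

$$\begin{aligned}I(X^n;J_1|K)&=I(X^n;Y^n|K)-\sum_iI(X^n;Y_i|J_1,K,Y^{i-1})\\&\le nI_{p'}(X;Y)-\sum_iI(X_i;Y_i|J_1,U_i)=n\big[I_{p'}(X;Y)-\lambda_2\big],\end{aligned}\tag{10}$$

and

$$\begin{aligned}H(J_1|X^n,K)&=\sum_i\big[H(Y_i|X_i)-H(Y_i|X^n,K,Y^{i-1},J_1)\big]\\&\ge\sum_iI(Y_i;J_1|X_i,U_i)=n\lambda_3.\end{aligned}\tag{11}$$

The quantity $n\iota$ is at most the entropy of the branch input, so (9) gives $\iota\le\Gamma-\lambda_1+o(1)$. Bounding all pipes except the first by their capacities gives

$$\iota\le\tfrac1nI(X^n,K;J_1)+H_p(X|Y)+2\log L+o(1).$$

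By (10), this is at most $\Gamma-\lambda_2+o(1)$. By (11) and the capacity of the first pipe, it is also at most $\Gamma-\lambda_3+o(1)$. Finally,

$$\max(\lambda_1,\lambda_2,\lambda_3)\ge\tfrac12\delta(P,p')=\tfrac12\delta-o(1),$$

which proves (8). ∎

Theorems 3 and 4 characterize the channel families that admit a constant gap. Consider all networks without interference built from a family $\mathcal P$ and noiseless links. The cut-set bound is accurate to a constant per noisy link on all of them if and only if $\sup_{P\in\mathcal P}\delta(P)<\infty$.

## VI. Comparison with Existing Schemes

Let $s$ be a positive multiple of 3 and let $m=s^2$. The *list channel* has input $X\in\{0,1\}^m$. With probability $1-1/s$, its output is $X$. Otherwise its output is a list of $2^s$ strings, with $X$ at a uniform position and independent uniform strings elsewhere.

Consider the following network with source 1 and destination 7.

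- Node 1 has a noiseless $2m$-bit link to node 2.
- Node 2 broadcasts a packet of $8m/3$ bits. Nodes 3 and 4 each receive it with probability $1/2$, independently, and otherwise see an erasure.
- The links $3\to5$ and $4\to6$ are list channels.
- Nodes 5 and 6 each have a noiseless $m$-bit link to node 7.

**Theorem 5.** *The capacity of this network is at most $2m$, and Theorem 2 achieves every rate below $2m-6$. The single-letter rates of NNC, superposition NNC and NNC-PDF (which includes distributed decode-forward) are all at most $2m-(s-2)/3$.*

**Lemma 3.** *For the list channel, every input law and every test channel $p(\hat y|y)$ satisfy*

$$2I(X;\hat Y)-I(Y;\hat Y|X)\le2m-s+2.$$

*Proof.* Put $\kappa=m-I(X;\hat Y)$. Then $H(X)\ge m-\kappa$ and $H(X|\hat Y)\le\kappa$. Let a star denote conditioning on the event that the output is a list. This event is determined by $Y$ and independent of $X$, so

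$$I(Y;\hat Y|X)\ge I_*(Y;\hat Y|X)/s,\qquad H_*(X|\hat Y)\le s\kappa.$$

On this event, let $K$ be the position of $X$. Draw $K'$ from the conditional law of $K$ given $Y$, independently of $(K,\hat Y)$ given $Y$. Let $X'$ be the entry at position $K'$. Then $(X',\hat Y)$ has the same law as $(X,\hat Y)$, and

$$I_*(Y;\hat Y|X)\ge I_*(X';\hat Y|X)\ge H_*(X'|X)-s\kappa.$$

We have $H_*(K,Y)=s+H(X)+(2^s-1)m$ and $H_*(Y)\le2^sm$. Hence $H_*(K|Y)\ge s-\kappa$. By Fano's inequality, $\theta=\mathsf P_*(K'\ne K)\ge(s-\kappa-1)/s$. Also,

$$(2^s-1)m=H_*(Y|X,K)\le H_*(K')+H_*(X'|X)+(2^s-1-\theta)m.$$

Therefore $H_*(X'|X)\ge\theta m-s\ge s(s-\kappa-2)$. Combining these bounds gives $I(Y;\hat Y|X)\ge s-2-2\kappa$, as claimed. ∎

*Proof of Theorem 5.* The first link limits the capacity to $2m$. With independent uniform inputs, node 2 conveys $4m/3$ bits to either of nodes 3 and 4, and $2m$ bits to the pair. A list channel has $H(X|Y)\le1$, so it conveys at least $m-1$ bits. Every cut therefore has value at least $2m-2$. By (7), each of the four noisy links has $\delta\le1$, so Theorem 3 gives every rate below $2m-6$.

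*NNC-PDF:* We bound (2). Put $\alpha_k=I(U_k;Y_k|V_k,X_k)$, so that $\rho_k=H(W_k)-\alpha_k$. Let $X_{\mathrm{in}(k)}$ denote the inputs heard by node $k$. Let $F_2=X_1$, and let $F_k=V_{\mathrm{in}(k)}$ for $k>2$.

Given $(V_k,F_k)$, the variable $U_k$ is independent of $(X_k,X_{\mathrm{in}(k)})$. Hence

$$H(W_k|F_k)\le H(W_k)-I(U_k;X_{\mathrm{in}(k)}|V_k,X_k)\le\rho_k.\tag{12}$$

For $k=3,4$, the mutual information in (12) equals $2\alpha_k$, so the bound improves to $\rho_k-\alpha_k$.

Let $E=(W_3^7,X_5^7)$, and put

$$\alpha=\alpha_3+\alpha_4,\qquad\beta=\sum_{k=5}^6I(X_{k-2};\hat Y_k|E),\qquad\gamma=\sum_{k=5}^6I(Y_k;\hat Y_k|X_{k-2},E).$$

We use three instances of (2).

1. Take $B=T=[2:7]$. The right side is at most $H(X_1,W_B)-\sum_{k\in B}\rho_k$. Expanding in the order of the nodes and using (12) gives $R\le2m-\alpha$.
2. Take $B=[3:7]$ and $T=[5:7]$. By (12) for $k=5,6,7$, the first two terms together are at most $\alpha$. The third is at most $\beta$, because $E$ determines $Y_7$ and the list channels are independent. So $R\le\alpha+\beta$.
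3. Take $B=T=\{7\}$. The first three terms together are at most $\alpha_7+H(Y_7|W_7,X_7)\le2m$. The last mutual information is at least $\gamma$. So $R\le2m-\gamma$.

Lemma 3, applied for each value of $E$, gives $2\beta-\gamma\le4m-2s+4$. Adding the three bounds with weights $2,2,1$ yields $R\le2m-2(s-2)/5$.

*NNC:* Take $E=(Q,X_5^7)$. The cuts $T=[5:7]$ and $T=\{7\}$ in (1) give $R\le\beta$ and $R\le2m-\gamma$. Lemma 3 then gives $R\le2m-2(s-2)/3$.

*Superposition NNC:* The last bound applies to $R''$, with $Q=V^N$. Nodes 5 and 6 decode the first layer and the inputs are independent, so $R'\le I(V_j;X_j)$ for $j=3,4$. Hence

$$R''\le\beta\le H(X_3|V_3)+H(X_4|V_4)\le2m-2R'.$$

It follows that $R'+R''\le m+R''/2\le2m-(s-2)/3$. ∎

The improvement is strict for $s\ge21$ and grows without bound. Full decoding at a relay does not repair NNC on this network. A code in which one of nodes 3 to 6 decodes the message has rate at most $4m/3$, and the NNC bound above is unchanged if node 2 is made the source. Converting the broadcast channel of node 2 into bit pipes also limits the rate to $4m/3$, because its two receivers have the same marginal channel.

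## VII. Conclusions

Using public syndromes as the time-sharing variable of a noisy network code lets every node decode, cooperate and compress, with any number of sources. The resulting region contains superposition NNC and NNC-PDF, and it can exceed both by an unbounded amount. For networks without interference and with independent link noises, its guaranteed gap to the cut-set bound is within a factor of two of the best possible guarantee, for every choice of link channels.

The optimality is in the worst case over topologies, and we prove no gap for networks with interference. We also do not claim that the region contains those of [4], [5], in which a decoding relay uses the compressed signals of other relays.
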